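# STABILIZING TERMS AND THE COMPLEXITY OF FULL-MEMORY BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized bundle methods converge for a very large class of stabilizing terms. We ask which of these terms make them efficient on Lipschitz convex functions, for methods that keep every cut and move the current point only when the function decreases. When the term is a function of a norm, with arbitrary management of the proximal parameter, the answer is given by the metric entropy of the thin slices of the unit ball. The worst-case number of oracle calls is dimension-free if and only if this quantity is, and quasi-polynomial if and only if this quantity is. In particular, $L_1$ and $L_\infty$ stabilization need exponentially many calls at inverse-polynomial accuracy. For accuracies $\varepsilon\le n^{-5}$, a polyhedral norm must have a linear description of size $\Omega(n\log(1/\varepsilon))$ to avoid this, and that size suffices. No norm, in its own geometry, improves on the Euclidean exponent $\varepsilon^{-2}$ once $n$ is of order $\log^2(1/\varepsilon)$. The exponential bound extends to separable piecewise-linear terms with a common profile and boundedly many pieces. For an arbitrary fixed strongly coercive term, analogous entropy bounds hold for the sequences of null steps.

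**Key words.** nondifferentiable optimization, bundle methods, stabilization, worst-case complexity, metric entropy

**AMS subject classifications.** 90C25, 90C60, 46B20

**Introduction.** We consider the problem

$$\inf_x\{f(x):x\in\Re^n\},\tag{0.1}$$

where $f$ is convex and a black box returns $f(x)$ and one subgradient at any given $x$. A generalized bundle method [Fr02] keeps a current point $\bar x$ and a cutting plane model $f_\beta$. Its next trial point is $\bar x+d^*$, where $d^*$ solves the master problem

$$\inf_d\{f_\beta(\bar x+d)+D_t(d)\}.\tag{0.2}$$

The theory of [Fr02] gives convergence under weak conditions on the stabilizing term $D_t$, for penalties and trust regions alike. It does not compare these terms. That paper ends with two prospects: polyhedral terms reduce (0.2) to a linear program, and other nonquadratic terms might converge faster than the quadratic one. Our aim is to determine how the worst-case cost of the method depends on the term.

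We study methods that keep all cuts and perform a serious step only when $f$ decreases. Suppose first that $D_t$ is a function of a norm, and measure the Lipschitz constant and the distance to the solutions in that norm. We introduce a quantity $E(\delta)$, which is large when some thin slice of the unit ball contains many $\delta$-separated points. The results are the following.

- A suitable $t$-strategy reaches accuracy $\varepsilon$ in $O(E(\varepsilon/4)\ln^2(2/\varepsilon))$ calls. Conversely, if $E(\delta)>(40/\delta)^{2q}$, there is one function on which *every* $t$-strategy needs more than $2^q$ calls for an accuracy of order $\delta/q^4$.
- A sequence of norms has dimension-free complexity exactly when its entropies $E(\delta)$ are bounded in the dimension. It has quasi-polynomial complexity exactly when they are quasi-polynomial.
- A norm described by $r$ linear inequalities, auxiliary variables being allowed, needs $2^{\Omega(n)}$ calls for an accuracy of order $4^{-r/n}n^{-4}$. On the other hand, a norm with $r=O(n\ln(1/\varepsilon))$ matches the Euclidean bound.
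- Every norm needs $\varepsilon^{-2}$ calls, up to logarithmic factors, as soon as $n\ge C\ln^2(1/\varepsilon)$.

Thus flatness of the stabilizing term in many directions at once is the only source of inefficiency, up to a quasi-polynomial loss. The two general bounds differ by a factor $\ln(1/\delta)$ in the exponent, so we do not obtain an exact characterization of polynomial complexity.

The paper is organized as follows. Section 1 defines the methods and the entropy, and section 2 collects some properties of slices. The upper bound is proved in section 3. Section 4 constructs a function on which the cutting plane method counts in binary, and section 5 uses it for the lower bounds and the characterization. Particular norms are examined in section 6. Section 7 treats separable piecewise-linear terms, and null steps with an arbitrary fixed term. Earlier work is discussed in section 8, and section 9 concludes.

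The scalar product of $z$ and $d$ is written $zd$. The norm $\|\cdot\|$ has unit ball $B$ and dual norm $\|\cdot\|_*$. A set is *$\delta$-separated* if its points are at mutual distance at least $\delta$. We use the standard volume bound: a ball of radius $R$ in a $j$-dimensional normed space contains at most $(1+2R/\delta)^j$ such points. The letters $C$ and $c$ denote positive absolute constants.

**1. The methods and their complexity.**

**1.1. Full-memory methods.** A *full-memory method* first calls the black box at $\bar x=0$. At each iteration it selects a term $D=D_t\ge0$ with $D(0)=0$, takes an optimal solution $d^*$ of (0.2), and calls the black box at $\bar x+d^*$. The model $f_\beta$ is the maximum of all the linearizations obtained so far. The method may then replace $\bar x$ by $\bar x+d^*$ (a serious step), but only if $f(\bar x+d^*)<f(\bar x)$. All choices may depend on the history and may be random.

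The method is *norm-like* if, at each iteration, $D(d)=\varphi(\|d\|)$ for some nondecreasing $\varphi$. The profile $\varphi$ may change freely. This covers penalties $\|d\|^p/t$, trust regions $\|d\|\le t$, and their combinations, under any $t$-strategy. The property of the master problem that we need is

$$D(d)\le D(d^*)\ \Longrightarrow\ f_\beta(\bar x+d^*)\le f_\beta(\bar x+d).\tag{1.1}$$

**1.2. The functions.** Let $\mathcal F$ be the class of convex functions that are 1-Lipschitz for $\|\cdot\|$, attain their minimum $f_*$, and satisfy

$$f(x)\le f(0)\ \Longrightarrow\ \operatorname{dist}(x,\operatorname{argmin}f)\le1.\tag{1.2}$$

Condition (1.2) is a quantitative form of the $^*$-compactness of [Fr02].

For $0<\varepsilon\le1/2$, let $N(\varepsilon)$ be the least number of calls within which some norm-like method is guaranteed to evaluate a point with $f\le f_*+\varepsilon$, for all $f\in\mathcal F$ and all black boxes. Thus $N$ describes the best possible use of the given norm.

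The class of methods is invariant under rescaling of $x$ and $f$. Hence, if $\mathcal F$ is defined by another norm $|\cdot|$ with $a|x|\le\|x\|\le b|x|$, all accuracies below change by at most a factor $b/a$.

**1.3. Slices.** For $\|\nu\|_*=1$ and $\omega\ge0$, the *slice of depth $\omega$* is

$$S(\nu,\omega)=\{d\in B:\nu d\ge1-\omega\}.$$

Let $P(\delta,\omega)$ be the largest cardinality of a $\delta$-separated subset of a slice of depth $\omega$. For $0<\delta\le1$, the *slice entropy* is

$$E(\delta)=\inf_{0<\omega<1}\frac{P(\delta,\omega)}{\omega}.\tag{1.3}$$

We use the counting number itself, rather than its logarithm. For the Euclidean norm, slices of depth $c\delta^2$ have diameter less than $\delta$, so $E(\delta)\le C\delta^{-2}$. For the $L_\infty$ norm, a slice of depth zero is a whole facet, so $E(\delta)\ge2^{n-1}$.

**2. Properties of slices.** We say that a set $A$ contains a *$(j,\Lambda)$-simplex* if there are $u_0,\dots,u_j\in A$ and $z_1,\dots,z_j$ with $\|z_i\|_*\le\Lambda$ such that

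$$z_iu_i=1,\qquad z_iu_k=0\quad(0\le k\le j,\ k\ne i).\tag{2.1}$$

If $A\subseteq B$ and $j\ge1$, then necessarily $\Lambda\ge1$.

LEMMA 2.1. *Let $A\subseteq RB$ be compact, let $0<\delta\le R$, and suppose that $A$ has a $\delta$-separated subset with more than $(6R/\delta)^j$ points. Then $A$ contains a $(j,4(j+1)/\delta)$-simplex. There is also a form $z_0$, with the same norm bound, that satisfies* (2.1) *for $i=0$.*

*Proof.* Suppose that $A$ were within distance $\delta/4$ of a subspace $H$ of dimension at most $j$. Nearest points in $H$ would give a $\delta/2$-separated set in a ball of radius $5R/4$. Such a set has at most $(1+5R/\delta)^j\le(6R/\delta)^j$ points, a contradiction. Hence, by the Hahn–Banach theorem, for every such $H$

$$\text{there are }u\in A\text{ and }z\text{ with }\|z\|_*=1,\quad z|_H=0,\quad zu>\delta/4.\tag{2.2}$$

Let $V_i$ be the maximum of $|\det(w_au_b)|$ over $i$ points $u_b\in A$ and $i$ forms $w_a$ with $\|w_a\|_*\le1$, and put $V_0=1$. Extending an optimal system by (2.2) gives $V_{i+1}\ge V_i\delta/4$ for $i\le j$.

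Take an optimal system of order $j+1$, with matrix $M=(w_au_b)$. By Cramer's rule, the entries of $M^{-1}$ have modulus at most $V_j/V_{j+1}\le4/\delta$. The forms $z_b=\sum_a(M^{-1})_{ba}w_a$ have the required properties. ∎

The factor $j+1$ can be removed if many more points are available.

LEMMA 2.2. *For each $0<\delta\le1$ and $q\ge1$ there is a number $K(\delta,q)$, independent of the space, such that any $A\subseteq B$ with $K(\delta,q)$ $\delta$-separated points contains a $(q,16/\delta)$-simplex.*

*Proof.* Given $J$, if $K$ is large enough then (2.2) yields $u_0,\dots,u_J\in A$ and $w_1,\dots,w_J$ such that $\|w_i\|_*\le4/\delta$, $w_iu_i=1$, and $w_iu_k=0$ for $k<i$.

Divide $[-4/\delta,4/\delta]$ into intervals of length at most $1/(2q)$. Color each pair $1\le i<k$ by the interval containing $w_iu_k$. For large $J$, Ramsey's theorem gives a monochromatic set $i_1<\dots<i_{2q}$. Put

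$$u'_a=u_{i_{2a-1}},\qquad w'_a=w_{i_{2a-1}}-w_{i_{2a}}.$$

The matrix $M=(w'_au'_b)$ has unit diagonal, and its other entries have modulus at most $1/(2q)$. Each row of $M^{-1}$ therefore has $L_1$ norm at most 2. Since $w'_au_0=0$, the points $u_0,u'_1,\dots,u'_q$ and the forms $\sum_a(M^{-1})_{ba}w'_a$ give the simplex. ∎

LEMMA 2.3. *If the unit sphere of a $k$-dimensional subspace is covered by $F$ slices of depth $\omega$, then $P(\delta,\omega)\ge\delta(2\delta)^{-k}/F$ for $0<\delta\le1$.*

*Proof.* Take a maximal $\delta$-separated subset of that sphere. The balls of radius $2\delta$ around its points cover the shell $1-\delta\le\|d\|\le1$ of the subspace. The relative volume of the shell is $1-(1-\delta)^k\ge\delta$. So there are at least $\delta(2\delta)^{-k}$ points, and some slice contains at least a fraction $1/F$ of them. ∎

**3. The upper bound.** We use the trust region $\|d\|\le t$, with $t$ determined by a target decrease $\Delta$ as in level methods [LNN95, BKL95]. Start with $\Delta=1/2$ and repeat the following until $2\Delta\le\varepsilon$.

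1. Let $Q=\{d:f_\beta(\bar x+d)\le f(\bar x)-\Delta\}$ and $t=\inf\{\|d\|:d\in Q\}$.
2. If $t>1$ (in particular if $Q=\emptyset$), halve $\Delta$.
3. Otherwise, solve (0.2) with radius $t$ and call the black box. Perform a serious step if and only if $f(\bar x+d^*)\le f(\bar x)-\Delta/2$.

THEOREM 3.1. *For every norm and every $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\le C\ln^2(2/\varepsilon)\,E(\varepsilon/4).$$

*Proof.* The inequality $f(\bar x)-f_*\le2\Delta$ holds initially. If $t>1$, then (1.2) and $f_\beta\le f$ give $f(\bar x)-f_*<\Delta$, so halving preserves the inequality. Hence the final current point is $\varepsilon$-optimal. There are at most $\log_2(2/\varepsilon)$ values of $\Delta$, all larger than $\varepsilon/2$, and at most four serious steps for each.

It remains to bound a run of null steps with fixed $\bar x$ and $\Delta$. Index its objects by $i$. The sets $Q_i$ are nested and $t_i\le1$. The model is 1-Lipschitz and exact at $\bar x$, so $t_i\ge\Delta$. Every master solution $d_i$ belongs to $Q_i$ and has norm $t_i$.

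The cut obtained at step $i$ exceeds $f(\bar x)-\Delta/2$ at $d_i$. For $j>i$ it is at most $f(\bar x)-\Delta$ at $d_j$. Therefore

$$\|d_i-d_j\|>\Delta/2>\varepsilon/4.\tag{3.1}$$

Separating $Q_i$ from the interior of $t_iB$ gives $\nu_i$ with $\|\nu_i\|_*=1$ and $\nu_id_j\ge t_i$ for all $j\ge i$.

Fix $\omega\in(0,1)$, and cover $[\Delta,1]$ by at most $1+\ln(1/\Delta)/\omega$ intervals of the form $((1-\omega)T,T]$ with $T\le1$. Consider the steps whose radii lie in one interval, and let $i$ be the first of them. Their points $d_j/T$ belong to $S(\nu_i,\omega)$ and are $\varepsilon/4$-separated by (3.1). There are thus at most $P(\varepsilon/4,\omega)$ such steps. Summing, and taking the infimum over $\omega$, proves the bound. ∎

**4. A binary counter.**

**4.1. The basic function.** Fix $q\ge1$ and put

$$\pi=(2^{-1},\dots,2^{-q}),\qquad W=6q^2,\qquad\omega_q=\frac{2^{-q}}{20q^2}.$$

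For $y\in\Re^q$ and nonempty $I\subseteq\{1,\dots,q\}$, write $y(I)=\sum_{i\in I}y_i$. We use two families of affine functions, called *constraints*:

$$g_i(y)=-Wy_i\quad(\textit{signs}),\qquad h_I(y)=|I|(1-y(I))\quad(\textit{covers}).$$

For a set $\Gamma$ of constraints, let

$$G_\Gamma(y)=\tfrac12\pi y+2\max\{0,\ g(y):g\in\Gamma\}.\tag{4.1}$$

We write $G$ for this function when $\Gamma$ contains all the constraints.

Order $\{0,1\}^q$ by the value $\pi\sigma$, that is, as binary numbers. Let $Z(\sigma)=\{i:\sigma_i=0\}$. A *state* is a set $\Gamma$ of one of two types, and each state has a *target* $y_\Gamma$.

- **Type 1.** $\Gamma$ is a proper subset of the signs. The target is $-e_j$, where $j$ is the smallest index of a missing sign.
- **Type 2.** For some $\sigma\ne(1,\dots,1)$, $\Gamma$ consists of all the signs and the covers $h_{Z(\tau)}$ with $\tau<\sigma$. The target is $\sigma$.

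Every member of $\Gamma$ is nonpositive at $y_\Gamma$. For the covers this holds because $\tau<\sigma$ implies $\tau_i=0$ and $\sigma_i=1$ for some $i$.

The next lemma says that any point that is almost as good as the target for the model is bad for $G$, and advances the counter by at most one.

LEMMA 4.1. *Let $\Gamma$ be a state, let $y\in\Re^q$, and let $v\ge0$ satisfy $g(y)\le v$ for all $g\in\Gamma$. Assume that either $\min_iy_i\le-1/3$ or*

$$\pi y+3v\le\pi y_\Gamma+2\omega_q.\tag{4.2}$$

*Then $G(y)>1$. Moreover, no cover attains the maximum defining $G(y)$, except possibly $h_{Z(\sigma)}$ when $\Gamma$ is of type* 2.

*For states of type* 1*, the inequality $G(y)>1$ also holds if the covers are omitted and $W=2$.*

*Proof.* Let $\kappa=\max\{0,-y_1,\dots,-y_q\}$. If $\kappa\ge1/3$, then $G(y)\ge(2W-\frac12)\kappa>1$, also for $W=2$. With $W=6q^2$, every cover is at most $q(1+q\kappa)\le4q^2\kappa<W\kappa$. This settles the case $\kappa\ge1/3$, so assume $\kappa<1/3$ and (4.2).

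Suppose that $\Gamma$ is of type 1. The coordinates whose signs belong to $\Gamma$ are at least $-v$. The weights of the other coordinates add up to less than $2\pi_j$. Hence $\pi y\ge-v-2\pi_j/3$. Then (4.2) gives $\pi_j/3\le2\omega_q$, which is false because $\pi_j\ge2^{-q}$.

So $\Gamma$ is of type 2. Define

$$b_i=y_i\quad\text{if }\sigma_i=0,\qquad\qquad b_i=y_i+\sum_{j<i,\ \sigma_j=0}y_j-1\quad\text{if }\sigma_i=1.$$

In the second case $b_i=y(Z(\tau))-1$ for $\tau=(\sigma_1,\dots,\sigma_{i-1},0,1,\dots,1)<\sigma$. Therefore $b_i\ge-v$ in both cases. Solving for $y-\sigma$ gives

$$\|y-\sigma\|_\infty\le\sum_i|b_i|,\qquad\pi(y-\sigma)=\sum_i\mu_ib_i,$$

where

$$\mu_i=\pi_i\quad\text{if }\sigma_i=1,\qquad\qquad\mu_i=\pi_i-\sum_{k>i,\ \sigma_k=1}\pi_k\quad\text{if }\sigma_i=0.$$

Since $2^{-q}\le\mu_i\le\pi_i$, we obtain

$$\pi(y-\sigma)\ge2^{-q}\|y-\sigma\|_\infty-2v.$$

Together with (4.2), this yields $\|y-\sigma\|_\infty\le1/(10q^2)$. Thus $|h_I(y)-h_I(\sigma)|\le1/10$ for every $I$.

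Put $Z=Z(\sigma)$. Then $h_Z(\sigma)=|Z|\ge1$. For $I\ne Z$ we have $h_I(\sigma)\le|Z|-1$: this value is $|I|$ if $I\subset Z$, and it is nonpositive otherwise. Hence $h_Z$ is the unique largest cover at $y$, and $G(y)\ge-\frac16+\frac95>1$. ∎

**4.2. The homogeneous version.** To neutralize the $t$-strategy, we make the construction positively homogeneous around the current point.

Let $s$ be a linear form on $\Re^n$ and $Y:\Re^n\to\Re^q$ a linear map. The homogeneous signs and covers are

$$-WY_i(d)\qquad\text{and}\qquad|I|\Big(s(d)-\sum_{i\in I}Y_i(d)\Big).$$

We also allow a finite set of further linear forms, called *pins*, which is empty except in section 7.1. Define

$$\Psi(d)=-s(d)+\tfrac12\pi Y(d)+2\max\{0,\ \text{signs},\ \text{covers},\ \text{pins}\}.\tag{4.3}$$

Suppose that $\Psi$ is $L$-Lipschitz and that $\Psi(u)\le-\gamma<0$ for some $u\in B$. Put

$$f=\max\{\Psi,-\gamma\}/L.\tag{4.4}$$

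If $\Psi(x)\le0$, then $\Psi(x+u)\le-\gamma$ by subadditivity. Hence $f\in\mathcal F$, with $f(0)=0$ and $f_*=-\gamma/L$.

Where $\Psi\ge0$, the black box returns the piece given by the first maximizer in (4.3), in a list that starts with $0$ and ends with the covers. The resulting cut is that linear piece divided by $L$. In particular, the first call returns the *base piece* $(-s+\frac12\pi Y)/L$.

Call an iteration *regular* if $\bar x=0$ and the bundle consists of the base piece, some pins, and a state $\Gamma$. At a regular iteration with $s(d^*)>0$, write

$$d=d^*/s(d^*),\qquad y=Y(d),$$

and let $v$ be the maximum of $0$ and of the values at $d$ of the constraints and pins in the bundle. Then

$$Lf_\beta(d)=-1+\tfrac12\pi y+2v.\tag{4.5}$$

LEMMA 4.2. *Assume that, at each regular iteration with $s(d^*)>0$, either $\min_iy_i\le-1/3$, or some pin is at least $W/4$ at $d$, or* (4.2) *holds. Then $f\ge0$ at the first $2^q$ points evaluated by the method.*

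*If there are no covers and no pins, and $W=2$, then $f\ge0$ at the first $q$ points.*

*Proof.* Consider a regular iteration. We claim that $\Psi(d^*)\ge0$, and that the only cover that can be returned is $h_{Z(\sigma)}$ in a state of type 2.

If $s(d^*)\le0$, put $\kappa=\max\{0,\max_i(-Y_i(d^*))\}$. Then $\Psi(d^*)\ge(2W-\frac12)\kappa\ge0$. Every cover is at most $q^2\kappa\le W\kappa$, so none is returned.

Let $s(d^*)>0$. By homogeneity we may work at $d$, where $\Psi(d)\ge G(y)-1$. In the first and third alternatives the claim follows from Lemma 4.1. In the remaining case, $\min_iy_i>-1/3$ and some pin is at least $W/4=3q^2/2$. Every cover is then at most $4q^2/3$, and $\Psi(d)\ge-1-\frac16+3>0$. This proves the claim.

Consequently no serious step is possible, and the number of covers grows by at most one. The iterations remain regular until $2^q-1$ covers have been returned, which proves the first assertion. Without covers, they remain regular of type 1 until $q$ signs have been returned. ∎

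**5. Lower bounds and characterization.** We first turn simplices in thin slices into hard functions.

THEOREM 5.1. *Let $S$ be a slice of depth $\omega_q$.*

(i) *If $S$ contains a $(2q,\Lambda)$-simplex, then $N(\varepsilon)>2^q$ for $\varepsilon<1/(104q^3\Lambda)$.*

(ii) *If $S$ contains a $(q,\Lambda)$-simplex, then $N(\varepsilon)>q$ for $\varepsilon<1/(24\Lambda)$.*

*In each case a single polyhedral function and black box work for all norm-like methods.*

*Proof.* Write $S=S(\nu,\omega_q)$ and take $s(d)=\nu d$, with no pins.

For (i), put $Y_i=q(z_i-z_{q+i})$. The points

$$u_0+\frac1q\sum_{i=1}^q\sigma_i(u_i-u_0)\qquad\text{and}\qquad u_0+\frac1q(u_{q+j}-u_0)\tag{5.1}$$

belong to $S$, and $Y$ maps them to $\sigma$ and $-e_j$, respectively. So for every state there is $w\in S$ with $Y(w)=y_\Gamma$. Since $s(w)\le1$, all the homogeneous constraints of the state are nonpositive at $w$.

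At a regular iteration with $s(d^*)>0$ we have $\|s(d^*)w\|\le s(d^*)\le\|d^*\|$. By (1.1) and homogeneity, $f_\beta(d)\le f_\beta(w)$. In view of (4.5), this gives

$$-1+\tfrac12\pi y+2v\le-1+\omega_q+\tfrac12\pi y_\Gamma,$$

which implies (4.2). Thus Lemma 4.2 applies.

Since $\|Y_i\|_*\le2q\Lambda$, we can take $L=26q^3\Lambda$. The first point in (5.1), with $\sigma=(1,\dots,1)$, has $\Psi\le-\frac12+\omega_q\le-\frac14$. So we can take $\gamma=1/4$, which proves (i).

For (ii), omit the covers and take $W=2$ and $Y_i=-z_i$. The same argument applies with $w=u_j$, $L=6\Lambda$, $u=u_0$, and $\gamma=1/4$. ∎

We can now prove the converse of Theorem 3.1.

THEOREM 5.2. *For every norm, every $0<\delta\le1$, and every integer $q\ge1$,*

$$E(\delta)>(40/\delta)^{2q}\quad\Longrightarrow\quad N(\varepsilon)>2^q\ \text{ for all }\ \varepsilon<\frac{\delta}{1248q^4}.$$

*The same conclusion holds if $P(\delta,\omega_q)>(6/\delta)^{2q}$.*

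*Proof.* Since $1/\omega_q\le40^q$, the first hypothesis gives $P(\delta,\omega_q)\ge\omega_qE(\delta)>(6/\delta)^{2q}$. By Lemma 2.1, some slice of depth $\omega_q$ then contains a $(2q,12q/\delta)$-simplex. Apply Theorem 5.1(i). ∎

Consider now a sequence of norms, one on each $\Re^n$, with complexities $N_n$ and entropies $E_n$. A function of $n$ and $\varepsilon\in(0,1/2]$ is *quasi-polynomial* if it is at most $\exp(K\ln^K(2n/\varepsilon))$ for some $K$.

THEOREM 5.3. *For every sequence of norms the following hold.*

(i) *$\sup_nN_n(\varepsilon)<\infty$ for every $\varepsilon$ if and only if $\sup_nE_n(\delta)<\infty$ for every $\delta$.*

(ii) *$N_n(\varepsilon)$ is quasi-polynomial if and only if $E_n(\delta)$ is quasi-polynomial.*

*Proof.* Both "if" parts follow from Theorem 3.1.

For (i), suppose that $\sup_nE_n(\delta)=\infty$ for some $\delta$. For each $q$ there is an $n$ with $P_n(\delta,\omega_q)\ge K(\delta,q)$. Lemma 2.2 and Theorem 5.1(ii) give $N_n(\delta/400)>q$. The accuracy does not depend on $q$, so $N_n(\delta/400)$ is unbounded.

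For (ii), let $q$ be the least nonnegative integer with $E_n(\delta)\le(40/\delta)^{2q+2}$. If $q\ge1$, the hypothesis of Theorem 5.2 holds. The simplex found in its proof forces $q\le n$. Therefore

$$2^q<N_n\big(\delta/(1249n^4)\big).$$

If $N_n$ is quasi-polynomial, then $q$ is bounded by a polynomial in $\ln(2n/\delta)$, and so is $\ln E_n(\delta)$. ∎

Strict convexity of the norm is neither sufficient nor necessary for efficiency.

- Take any norm with $\|d\|_\infty\le\|d\|\le(1+\omega_q)\|d\|_\infty$, where $q=\lfloor(n-1)/2\rfloor\ge1$. It may be strictly convex. The points $e_1/(1+\omega_q)$ and $(e_1+e_i)/(1+\omega_q)$, $2\le i\le2q+1$, form a $(2q,2)$-simplex in a slice of depth $\omega_q$. Hence $N(cn^{-3})>2^q$.
- The norm $|d_1|+\|(d_2,\dots,d_n)\|_2$ is not strictly convex. However, each slice of depth $\omega$ is within distance $\sqrt{2\omega}$ of a plane. Hence $E(\delta)\le C\delta^{-4}$ in every dimension.

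**6. Particular norms.**

**6.1. Linear programming master problems.** We say that a norm has a *linear description of size $r$* if $B$ is a linear image of a polyhedron given by $r$ inequalities and any number of equations. The trust region master problem is then a linear program with $r$ inequalities in addition to the cuts. The $L_1$ and $L_\infty$ norms have descriptions of size $O(n)$.

THEOREM 6.1. (i) *Let $n\ge17$. If the norm has a linear description of size $r$, then*

$$N(\varepsilon)>2^{\lfloor n/5\rfloor}\qquad\text{for all }\ \varepsilon\le c\,4^{-r/n}n^{-4}.$$

(ii) *For each $n$ and $0<\varepsilon\le1/2$, there is a norm within a factor* 2 *of the Euclidean one, with a linear description of size $O(n\ln(2/\varepsilon))$, for which $N(\varepsilon)\le C\varepsilon^{-2}\ln^2(2/\varepsilon)$.*

*Proof.* (i) The preimage of a face of $B$ is a face of the lifted polyhedron, and the latter is determined by its tight inequalities. Thus the unit sphere is covered by at most $2^r$ facets, each of which is a slice of depth zero.

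Put $\delta=4^{-r/n}/16$, so that $2^{-r}=(16\delta)^{n/2}$. Lemma 2.3 gives

$$P(\delta,0)\ge\delta(4/\delta)^{n/2}\ge(4/\delta)^{n/2-1}.$$

Let $q=\lfloor n/5\rfloor$. Since $\delta\le1/16$, we have $6/\delta\le(4/\delta)^{1.1}$. Since $n\ge17$, we have $2.2q<n/2-1$. Hence $P(\delta,\omega_q)>(6/\delta)^{2q}$, and Theorem 5.2 applies.

(ii) Let $B_2$ be the Euclidean unit ball. By [BN01], for $0<\eta\le1/2$ there is a polytope $B$ with $B_2\subseteq B\subseteq(1+\eta)B_2$ and a linear description of size $O(n\ln(2/\eta))$. Intersecting it with its negative makes it symmetric and at most doubles the size.

If $d$ and $d'$ lie in a slice of depth $\eta$, their midpoint has Euclidean norm at least $1-\eta$. The parallelogram law gives $\|d-d'\|\le\|d-d'\|_2\le4\sqrt\eta$. For $\eta=\varepsilon^2/300$ we get $P(\varepsilon/4,\eta)=1$, and Theorem 3.1 applies. ∎

Thus, for large $n$ and $\varepsilon\le n^{-5}$, a size of order $n\ln(1/\varepsilon)$ is necessary to avoid the exponential bound in (i). The same order of size suffices for a bound polynomial in $1/\varepsilon$ and independent of $n$.

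**6.2. The best exponent.** Theorem 3.1 gives $O(\varepsilon^{-2}\ln^2(2/\varepsilon))$ calls for the Euclidean norm. No other norm has a better exponent, even in very low dimension.

THEOREM 6.2. *If $\varepsilon\le c$ and $n\ge C\ln^2(1/\varepsilon)$, then every norm on $\Re^n$ satisfies*

$$N(\varepsilon)\ge\frac{c}{\varepsilon^2\ln^{12}(1/\varepsilon)}.$$

*Proof.* Let $q$ be large, $k=2q^2\le n$, and $\rho=\sqrt{\omega_q}$. Fix a $k$-dimensional subspace $H$. By John's theorem, it has a Euclidean norm $|\cdot|$ whose unit ball $B_2$ satisfies $B_2\subseteq B\cap H\subseteq\sqrt kB_2$.

For each $x$ on the boundary of $B\cap H$, choose an outer normal $\xi(x)\in H$ with $|\xi(x)|=1$. The points $x+\xi(x)$ lie in $2\sqrt kB_2$. They therefore contain a Euclidean $\rho$-net with at most $(5\sqrt k/\rho)^k$ elements.

Suppose that $|(x+\xi)-(x'+\xi')|\le\rho$, where $\xi=\xi(x)$ and $\xi'=\xi(x')$. Monotonicity of normals gives $|x-x'|\le\rho$ and $|\xi-\xi'|\le\rho$. Hence

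$$\langle\xi,x-x'\rangle\le\langle\xi-\xi',x-x'\rangle\le\rho^2.$$

Also $\langle\xi,x\rangle\ge1$. The form $\langle\xi,\cdot\rangle/\langle\xi,x\rangle$ has norm one on $H$. Extending it to $\Re^n$ with the same norm gives a slice of depth $\omega_q$ that contains all such $x'$. So the unit sphere of $H$ is covered by at most $(5\sqrt k/\rho)^k$ slices of depth $\omega_q$.

With $\delta=\rho/(40\sqrt k)$, Lemma 2.3 gives $P(\delta,\omega_q)\ge\delta4^k$. For large $q$ we have $6/\delta\le2^q$, so this exceeds $(6/\delta)^{2q}$. By Theorem 5.2,

$$N(\varepsilon)>2^q\qquad\text{for }\varepsilon\le c\,q^{-6}2^{-q/2}.$$

Choose the largest such $q$. Then $q=O(\ln(1/\varepsilon))$ and $2^q\ge c\,\varepsilon^{-2}q^{-12}$. ∎

COROLLARY 6.3. *Fix $1<p<\infty$. For the $L_p$ norm, small $\varepsilon$, and $n\ge C_p\ln^2(1/\varepsilon)$, the complexity $N(\varepsilon)$ equals $\varepsilon^{-\max\{2,p\}}$ up to constants and powers of $\ln(1/\varepsilon)$ depending on $p$.*

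*Proof.* The modulus of convexity of $L_p$ is at least $c_p\delta^{\max\{2,p\}}$ [Ha56]. A slice of smaller depth contains no two points at distance $\delta$ or more, so Theorem 3.1 gives the upper bound.

For $p\le2$, the lower bound is Theorem 6.2. For $p>2$, the points $e_1$ and $(1-\omega_q)e_1+\omega_q^{1/p}e_i$, $2\le i\le2q+1$, form a $(2q,\omega_q^{-1/p})$-simplex in $S(e_1,\omega_q)$. Apply Theorem 5.1(i) with the largest admissible $q$. ∎

**7. Extensions.**

**7.1. Separable piecewise-linear terms.** Stabilized column generation often uses terms

$$D(d)=\sum_{i=1}^n\varphi(d_i),\tag{7.1}$$

where $\varphi\ge\varphi(0)=0$ is closed, convex, and piecewise linear with few pieces [MVDH99, BDF09]. These terms need not be norm-like. We assume that $\varphi$ has at most $p$ breakpoints in $(0,\infty)$, counting an endpoint of its domain as a breakpoint. The profile is common to all coordinates, but its slopes and breakpoints may change arbitrarily at every iteration.

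THEOREM 7.1. *Let $n\ge2p+3$ and $q=\lfloor(n-1)/(2p+2)\rfloor$, and define $\mathcal F$ by the Euclidean norm. There are $f\in\mathcal F$ and a black box such that every full-memory method using terms* (7.1) *has $f\ge f_*+cn^{-5/2}$ at its first $2^q$ points.*

*Proof.* Put $J=p+1$. Use one coordinate as $s(d)$, and arrange $2qJ$ others in pairs $(d_{ij}^+,d_{ij}^-)$, with $1\le i\le q$ and $1\le j\le J$. Write $d_{ij}^\pm=m_{ij}\pm r_{ij}$. In (4.3), take $Y_i=4\sum_jr_{ij}$ and the pins $\pm W(m_{ij}-js)$.

We can take $L=O(q^2J)$. Consider the point with $s=1$, $m_{ij}=j$, $r_{i1}=1/4$, and all the other $r_{ij}$ and unused coordinates equal to zero. It has $\Psi\le-1/2$ and norm $O(q^{1/2}J^{3/2})$. Normalizing it gives $\gamma/L\ge c(qJ)^{-5/2}\ge cn^{-5/2}$ in (4.4).

It remains to verify the hypothesis of Lemma 4.2. After rescaling $\varphi$, we may assume $s(d^*)=1$, so that $d=d^*$. Suppose that no pin reaches $W/4$. Then $|m_{ij}-j|<1/4$ for all $i,j$.

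One of the $J$ intervals $(j-\frac12,j+\frac12)$, say that of index $j^*$, contains no breakpoint. It contains the points $m_{ij^*}$, which lie in the domain of $\varphi$ by convexity. So $\varphi$ is finite and affine on it.

Construct $d'$ from $d$ as follows. Keep $s$ and all the $m_{ij}$, set $r_{ij^*}=(y_\Gamma)_i/4$, and set all the other $r_{ij}$ and the unused coordinates to zero. Each pair then contributes $2\varphi(m_{ij})$ to $D(d')$, so $D(d')\le D(d)$ by convexity. Moreover, $Y(d')=y_\Gamma$ and all paired coordinates of $d'$ exceed $1/2$.

Next, construct $d''$ from $d'$ by replacing $m_{ij}$ with $j$ whenever a pin in the bundle is positive on that pair. Each coordinate changes by at most $v/W$. With $\lambda=(1+2v/W)^{-1}$, we have $0\le\lambda d''\le d'$ coordinatewise. Hence $D(\lambda d'')\le D(d)$.

All the constraints and pins in the bundle are nonpositive at $d''$. By (1.1) and (4.5),

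$$-1+\tfrac12\pi y+2v\le\lambda\big(-1+\tfrac12\pi y_\Gamma\big)\le-1+\tfrac12\pi y_\Gamma+\tfrac12v.$$

The last step uses $1-\lambda\le2v/W$, $W\ge6$, and $|-1+\frac12\pi y_\Gamma|\le5/4$. This implies (4.2). ∎

**7.2. Null steps with an arbitrary term.** Finally, let $D$ be any fixed closed convex function that is strongly coercive and satisfies $D\ge D(0)=0$. These are conditions (P1) and (P3) of [Fr02]. Keep $\bar x=0$ and retain all cuts. The quantity

$$\Delta f=f(d^*)-f_\beta(d^*)$$

bounds the error in the stabilized problem $\inf(f+D)$ [Fr02, Lemma 2.2]. We count the iterations needed to make it small.

The role of the slices is now played by the approximate subdifferentials of the conjugate $D^*$:

$$\partial_\omega D^*(\nu)=\{d:D(d)-\nu d\le-D^*(\nu)+\omega\},\qquad\|\nu\|_*\le1.$$

Choose $R\ge1$ so that these sets lie in $RB$ for $\omega\le1$. Let $P_D(\delta,\omega)$ be the largest cardinality of a $\delta$-separated subset of one of them. For $0<\delta\le1$, put

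$$E_D(\delta)=\inf_{0<\omega\le\delta}P_D(\delta,\omega)/\omega.$$

THEOREM 7.2. (i) *If $f$ is convex and* 1*-Lipschitz and $0<\varepsilon\le1$, then at most $2R\,E_D(\varepsilon/4)$ iterations have $\Delta f>\varepsilon$.*

(ii) *If $q\ge1$ and $E_D(\delta)>(CR/\delta)^{3q}$, there are a convex* 2*-Lipschitz function and a black box for which each of the first $2^q-1$ iterations has $\Delta f>\delta/(2400q^4)$. This holds for every choice of master solutions.*

*Proof.* (i) Let $f_i$, $d_i$, and $v_i$ be the model, the solution, and the optimal value of the $i$th master problem. The values $v_i$ are nondecreasing. They lie in $[f(0)-R,f(0)]$, because $D^*\le R$ on the dual unit ball.

Fix $\omega\le\varepsilon/4$. Split the iterations into at most $2R/\omega$ consecutive groups, in each of which $v_i$ varies by at most $\omega$. For each $i$, choose $\nu_i\in\partial D(d_i)$ with $-\nu_i\in\partial f_i(d_i)$. Then $\|\nu_i\|_*\le1$.

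Let $i\le j$ belong to the same group. Since $f_j(d_j)\ge f_i(d_i)-\nu_i(d_j-d_i)$, we have

$$D(d_j)-\nu_id_j\le D(d_i)-\nu_id_i+\omega.$$

Thus all the points of a group lie in $\partial_\omega D^*(\nu_i)$, where $i$ is its first index.

Now let $i<j$ belong to the same group, with $\Delta f>\varepsilon$ at iteration $i$. The cut at $d_i$ and the inequality $D(d_j)\ge D(d_i)-\|d_i-d_j\|$ give

$$f_i(d_i)+\varepsilon-\|d_i-d_j\|<f_j(d_j)\le f_i(d_i)+\omega+\|d_i-d_j\|.$$

Hence $\|d_i-d_j\|>\varepsilon/4$. Each group therefore has at most $P_D(\varepsilon/4,\omega)$ iterations with $\Delta f>\varepsilon$.

(ii) Put $a=\delta/(800q^4)$ and $\omega=a\omega_q$. If $C$ is large enough, the hypothesis gives $P_D(\delta,\omega)>(6R/\delta)^{2q}$. Lemma 2.1 provides points $u_0,\dots,u_{2q}$ in some $\partial_\omega D^*(\nu)$, and biorthogonal forms $z_0,\dots,z_{2q}$ of norm at most $12q/\delta$. Define

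$$Y_i(d)=q(z_i-z_{q+i})d+1-\sum_{b=0}^{2q}z_bd,\qquad f(d)=-\nu d+aG(Y(d)).$$

Each $Y_i$ is $60q^2/\delta$-Lipschitz, and $G$ is $12.5q^2$-Lipschitz for the $L_\infty$ norm. So $f$ is 2-Lipschitz.

Since $Y(0)=(1,\dots,1)$, the black box can return at the origin the piece corresponding to $0$ in (4.1). Elsewhere it returns any active piece. Suppose that the other pieces in the bundle form a state $\Gamma$, and put $y=Y(d^*)$.

The appropriate point $w$ in (5.1) lies in $\partial_\omega D^*(\nu)$ and satisfies $Y(w)=y_\Gamma$. Comparing $d^*$ with $w$ in the master problem gives

$$G_\Gamma(y)\le\tfrac12\pi y_\Gamma+\omega_q.$$

This implies (4.2), with $v$ the maximum in (4.1). By Lemma 4.1,

$$\Delta f=a\big(G(y)-G_\Gamma(y)\big)>a\big(\tfrac12-\omega_q\big)>a/3,$$

and the counter advances by at most one. The conclusion follows by induction. ∎

**8. Comparisons.**

**8.1. Upper bounds for bundle methods.** For the quadratic term, complexity bounds are given in [Ki00, DR17, DG23]. Recent refinements under additional smoothness assumptions include [LiZ26, LZ26]. Non-Euclidean level methods with strongly convex prox-functions are analyzed in [BN05], and [MG26] obtains rates in nondual geometries by choosing stable points in nested level sets of the model. These works start from a stabilization with a favorable property and derive a rate.

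Theorem 3.1 uses the level mechanism of [LNN95, BKL95], with a packing count in place of strong convexity. The main point of section 5 is the converse, which shows that a packing condition of this kind is also necessary.

The boxstep method [MHB75] and the linear programming methods of [KCL95, LEL15] are supported by convergence theorems. Theorems 6.1 and 7.1 show that, with complete bundles and the terms considered there, no $t$-strategy gives a worst-case bound polynomial in $n$ and $1/\varepsilon$ for $L_1$, $L_\infty$, or few-piece stabilization.

**8.2. Lower bounds.** The classical exponential example for the unstabilized cutting plane method, due to Nemirovski, can be found in [HL93, section XV.1.1] and [Ne04, section 3.3.2]. It relies on an unfavorable choice among multiple master solutions. Here every sufficiently good master solution is forced near a prescribed point. This robustness is what allows us to treat curved terms and all tie-breaking rules.

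The use of geometric weights to traverse a cube goes back to Klee and Minty [KM72]. The cover inequalities that describe lexicographic intervals of binary vectors are known from superincreasing knapsacks [LS92] and lexicographic cutting planes [CDDR21]. In Lemma 4.1, the factor $|I|$ makes the next inequality in this order the one returned by an exact subgradient oracle.

Our lower bounds concern the methods and are not information-based. Every function in $\mathcal F$ can be minimized in $O(n\ln(2/\varepsilon))$ calls by the method of centers of gravity [NY83].

**8.3. Geometry of norms.** The condition in Theorem 5.3(i) is a finite, uniform counterpart of Huff's nearly uniform convexity [Hu80]. Lemma 2.1 is a maximal-determinant argument of Auerbach type, and the covering in Theorem 6.2 is Dudley's construction [Du74]. Ben-Tal and Nemirovski [BN01] show that size of order $n\ln(1/\eta)$ is needed to approximate a Euclidean ball. Theorem 6.1 gives the corresponding threshold for stabilization, among all polyhedral norms, whether or not they approximate that ball.

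**9. Conclusions.** For full-memory norm-like bundle methods, the entropy of the slices of the unit ball decides whether the complexity is dimension-free and whether it is quasi-polynomial. The usual polyhedral terms are exponentially slow in the worst case. Linear programming master problems can nevertheless match the Euclidean guarantee with a logarithmic increase in size, and no norm has a better exponent in its own geometry.

Three questions remain open. The first is to remove the factor $\ln(1/\delta)$ between the exponents in Theorems 3.1 and 5.2. The second concerns removal and aggregation of cuts, to which our lower bounds do not apply. The third is to characterize the whole algorithm for arbitrary families $D_t$, since Theorem 7.2 treats only a fixed term and a fixed current point.
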